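# Scalarizing efficiency without linear structure

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an arbitrary preorder on a second countable space. We prove that all compact sets have the domination property if and only if the efficient points of every set are exactly the minimizers of a family of strictly increasing maps into linearly ordered sets, each of which attains its minimum on every nonempty compact set. No closedness of the sections is assumed. The main step is a topological version of Szpilrajn's extension theorem, which fails on nonseparable metric spaces. On a Polish space, we show that every nonempty compact set of lotteries has an efficient point if and only if the preorder admits a strictly increasing, decreasingly lower bounded map into a linearly ordered set. For a decreasingly lower bounded map on a Polish space that induces a Borel preorder, we obtain scalarizations with values in a countable lexicographic power of $[0,1]$, and real-valued ones whenever a strictly increasing Borel function exists. Applications to set optimization are given.

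**Keywords** Efficiency · Domination property · Scalarization · Linear extension · Stochastic dominance · Set optimization

**Mathematics Subject Classification** 90C29 · 90C48 · 06A06 · 60E15

## 1 Introduction

Existence theorems for efficient points under compactness assumptions are a basic part of vector optimization. For orders given by convex cones they were obtained by Hartley [9], Corley [3], Sterna-Karwat [21] and Luc [18], among others. Flores-Bazán, Hernández and Novo [7] showed that much of this theory needs no linear structure. They introduced *decreasingly lower bounded* maps into an arbitrary preordered set, and proved that the image of a compact space under such a map has the domination property [7, Theorem 5.8].

The characterizations in [7] concern one set at a time, and obtain an efficient point by applying Zorn's lemma to that set. This leaves two questions. For which preorders does compactness guarantee efficiency? And when it does, can the efficient points always be found by solving scalar problems?

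The second question asks for strictly increasing maps into linearly ordered sets whose minimizers exhaust the efficient points, and which attain their minima on all nonempty compact sets. The theorems of Szpilrajn [22] and Dushnik and Miller [5] meet the first requirement but ignore the second. The usual scalarizations of vector and set optimization [8,10] are built from translations. The theory of semicontinuous utilities, developed by Rader [19], Jaffray [11] and many others (see [1,6]), needs no linear structure. However, semicontinuous scalarizations may fail to exist for very simple decreasingly lower bounded maps (Example 6.4).

We prove the following results.

- On a second countable space, a family of scalarizations as above exists *exactly when* all compact sets have the domination property (Theorem 5.1). For second countable decision spaces, [7, Theorem 5.8] therefore reduces to its linearly ordered case (Theorem 6.1).
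- On a Polish space, every nonempty compact set of lotteries has an efficient point *exactly when* there is a strictly increasing, decreasingly lower bounded map into a linearly ordered set (Theorem 4.1). Thus the sufficient condition of [7] becomes necessary, up to extension of the preorder, once randomization is allowed.
- For a decreasingly lower bounded map on a Polish space that induces a Borel preorder, each scalarization can be taken to be a countable succession of real minimizations. One real minimization suffices if there is any strictly increasing Borel function (Theorem 6.3).

The closest earlier work that we know is due to Smith [20] and Kukushkin [15,16]. Smith characterized the total preorders having optimal elements in all nonempty compact sets. Kukushkin characterized the domination property on compact subsets of a metric space by the same sequential condition, and used transfinite improvement paths to study potentials, which are partial orders. We pass from partial to total orders while preserving that condition. The idea of selecting a lexicographically least witness comes from the leftmost branch arguments of descriptive set theory [14].

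The paper is organized as follows. Section 2 fixes the terminology and Sect. 3 proves the extension theorem. Efficiency is characterized in Sect. 4 and the domination property in Sect. 5. Section 6 treats optimization problems and real-valued scalarization, and Sect. 7 the set criterion.

## 2 Preliminaries and basic definitions

Throughout, $E$ is a nonempty set with a *preorder* $\preccurlyeq$, that is, a reflexive and transitive relation. We write $x\sim y$ if $x\preccurlyeq y$ and $y\preccurlyeq x$, and $x\prec y$ if $x\preccurlyeq y$ and $y\not\preccurlyeq x$. Put $L_x=\{y\in E: y\preccurlyeq x\}$. A set $Z$ is a *lower set* if $L_x\subseteq Z$ for all $x\in Z$.

A point $a\in A\subseteq E$ is *efficient* if no $x\in A$ satisfies $x\prec a$. The set of efficient points is $\operatorname{Min}A$. The set $A$ has the *domination property* if $L_a\cap\operatorname{Min}A\neq\emptyset$ for every $a\in A$. A sequence is *decreasing* if $x_{n+1}\preccurlyeq x_n$ for all $n$, and *strictly decreasing* if $x_{n+1}\prec x_n$ for all $n$.

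A map between preordered sets is *increasing* if it preserves $\preccurlyeq$, and *strictly increasing* if it preserves both $\preccurlyeq$ and $\prec$. A preorder $\sqsubseteq$ on $E$ is a *strict extension* of $\preccurlyeq$ if the identity $(E,\preccurlyeq)\to(E,\sqsubseteq)$ is strictly increasing. A *linear extension* is a total preorder that contains $\preccurlyeq$ and has the same equivalence classes. It is a strict extension, and its quotient map is a strictly increasing map onto a linearly ordered set.

Compact spaces are not assumed to be Hausdorff.

**Definition 2.1** *A preorder on a topological space is*

(a) *decreasingly closed if every limit of a decreasing sequence is a lower bound of that sequence;*

(b) *$\omega$-transitive if the same holds for strictly decreasing sequences.*

The term in (b) follows [16]. Clearly (a) implies (b). For an antisymmetric preorder on a Hausdorff space they are equivalent, since a decreasing sequence is then eventually constant or has a strictly decreasing subsequence.

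A map $f$ from a topological space $X$ into $E$ induces the preorder $x\preccurlyeq_f x'\iff f(x)\preccurlyeq f(x')$. We call $f$ *decreasingly lower bounded* if $\preccurlyeq_f$ is decreasingly closed. For first countable $X$ this agrees with [7, Definition 5.5], which uses nets. Indeed, from any term of a convergent decreasing net one can start a decreasing sequence with the same limit. Real functions with this property are called *lower semicontinuous from above* [2].

Preorders with closed sections $L_x$ are decreasingly closed, but there are many others.

**Example 2.2** The preorder given by any convex cone $K\ni0$ in $\mathbb R^d$ is decreasingly closed. To see this known fact, let $\sum_j k_j$ converge, with $k_j\in K$, and choose $N$ so that $k_1,\dots,k_N$ span $H=\operatorname{span}\{k_j:j\ge1\}$. Then $\sum_{j\le N}k_j$ is interior to $K\cap H$ in $H$, and the remainder lies in $\operatorname{cl}(K\cap H)$. Hence the sum lies in $K$.

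Part (b) of the next lemma goes back to [20].

**Lemma 2.3** *Let $E$ be first countable.*

(a) *If $\preccurlyeq$ is decreasingly closed (resp. $\omega$-transitive), every cluster point of a decreasing (resp. strictly decreasing) sequence is a lower bound of it.*

(b) *If $\preccurlyeq$ is total and $\omega$-transitive, every nonempty compact set $A$ has a least element.*

*Proof* For (a), pass to a convergent subsequence. For (b), the closures in $A$ of the sets $L_y\cap A$, $y\in A$, are nested, so they have a common point $\bar x$. Suppose that $A$ has no least element. Then, for each $y\in A$, every neighborhood of $\bar x$ contains a point of $A$ strictly below $y$. We obtain $\bar x\succ x_1\succ x_2\succ\cdots$ with $x_n\to\bar x$, contrary to $\omega$-transitivity. □

## 3 An extension theorem

Let $E$ be second countable and $\preccurlyeq$ be $\omega$-transitive. Call a sequence *stationary* if all but finitely many of its terms lie in one $\sim$-class. Call a total preorder $\le$ on $E$ *admissible* if it contains $\preccurlyeq$ and

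$$x_n\to x,\quad x_{n+1}\le x_n\ \ \forall n,\quad (x_n)\text{ not stationary}\quad\Longrightarrow\quad x\le x_n\ \ \forall n. \tag{1}$$

Stationarity always refers to the original preorder.

**Lemma 3.1** *Under these assumptions, every $\preccurlyeq$-lower set $Z$ is a lower set of some admissible preorder.*

*Proof* We may assume $Z\ne\emptyset$. Let $(V_m)_{m\ge1}$ list a base of $E$, each member appearing infinitely often. Let $\mathcal D$ be the set of decreasing sequences $s=(y_m)_{m\ge1}$ in $Z$. Put $k_m(s)=2a_m(s)+b_m(s)$, where

$$a_m(s)=\begin{cases}1&\text{if } m\ge2\text{ and }y_m\sim y_{m-1},\\0&\text{otherwise,}\end{cases}\qquad b_m(s)=\begin{cases}1&\text{if }y_m\notin V_m,\\0&\text{otherwise.}\end{cases}$$

Fix a well-ordering of $E$, and order $\mathcal D$ linearly by comparing the words

$$(k_1(s),\,y_1,\,k_2(s),\,y_2,\,\dots)$$

at their first difference. Denote this order by $\trianglelefteq$. The first $2m$ letters depend only on $y_1,\dots,y_m$.

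Say that $(s^n)$ *stabilizes* to $s$ if each coordinate of $s^n$ eventually equals that of $s$. Since every letter ranges over a well-ordered set, we have two facts.

(i) A $\trianglelefteq$-nonincreasing sequence $(s^n)$ stabilizes to some $s\in\mathcal D$, and $s\trianglelefteq s^n$ for all $n$. Indeed, the first letter becomes constant, then the second, and so on.

(ii) A nonempty subset of $\mathcal D$ that is closed under stabilization has a least element. It is obtained by minimizing the letters successively.

For $x\in Z$ let

$$\mathcal D(x)=\{s\in\mathcal D:\ x\preccurlyeq y_m\text{ for all }m,\ \text{ and }y_m\in V_m\text{ whenever }x\in V_m\}.$$

This set contains $(x,x,\dots)$ and is closed under stabilization. Let $u(x)$ be its least element. For $x\notin Z$ let $u(x)=\infty$, an element placed above $\mathcal D$. Define $x\le x'$ by $u(x)\trianglelefteq u(x')$. This is a total preorder for which $Z$ is a lower set.

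For $s\in\mathcal D(x)$, $z\preccurlyeq x$ and $m\geq 1$, put

$$s[m,z]=(y_1,\dots,y_{m-1},z,z,\dots)\in\mathcal D .$$

It shares its first $2(m-1)$ letters with $s$. Moreover, $a_m(s[m,z])\le a_m(s)$, because $z\preccurlyeq y_m\preccurlyeq y_{m-1}$ when $m\ge 2$.

*The preorder $\le$ contains $\preccurlyeq$.* Let $z\preccurlyeq x$. We may assume $x\in Z$; put $s=u(x)$. If $s\in\mathcal D(z)$, then $u(z)\trianglelefteq s$. Otherwise there is a least $m$ with $z\in V_m$ and $y_m\notin V_m$. Then $s[m,z]\in\mathcal D(z)$ and $k_m(s[m,z])<k_m(s)$, so again $u(z)\trianglelefteq s$.

*Condition (1) holds.* Let $(x_n)$ and $x$ be as in (1). There is nothing to prove if no $x_n$ lies in $Z$. Otherwise, after discarding finitely many terms, all of them do. By (i), $s^n=u(x_n)$ stabilizes to some $s=(y_m)$ with $s\trianglelefteq s^n$ for all $n$.

If $x\in V_m$, then $x_n\in V_m$ for large $n$, and hence $y_m\in V_m$. In particular, $x$ is a cluster point of $s$.

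We claim that $s$ is strictly decreasing. Suppose that $y_m\sim y_{m-1}$, and take any $n$ so large that $s^n$ and $s$ agree in their first $m$ coordinates. Then $x_n\preccurlyeq y_{m-1}$. If $x_n\prec y_{m-1}$, the sequence $s^n[m,x_n]\in\mathcal D(x_n)$ satisfies

$$k_m(s^n[m,x_n])\le1<2\le k_m(s^n),$$

contrary to the minimality of $s^n$. So $x_n\sim y_{m-1}$ for all large $n$, which is impossible because $(x_n)$ is not stationary. This proves the claim.

By Lemma 2.3(a), $x\preccurlyeq y_m$ for all $m$. Thus $x\in Z$ and $s\in\mathcal D(x)$, whence $u(x)\trianglelefteq s\trianglelefteq u(x_n)$ for all $n$. □

**Theorem 3.2** *Let $\preccurlyeq$ be an $\omega$-transitive preorder on a second countable space $E$, and let $Z$ be a lower set. Then $\preccurlyeq$ has an $\omega$-transitive linear extension for which $Z$ is a lower set. If $\preccurlyeq$ is decreasingly closed, so is this extension.*

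*Proof* Order by inclusion the admissible preorders for which $Z$ is a lower set. This family is nonempty by Lemma 3.1. The intersection of a nonempty chain in it is total and contains $\preccurlyeq$. It also satisfies (1), because a sequence that decreases for the intersection decreases for every member. By Zorn's lemma the family has a minimal member $\le$.

Suppose that an equivalence class $C$ of $\le$ contains points $p,q$ with $p\not\preccurlyeq q$. Apply Lemma 3.1 to the subspace $C$ and its lower set $L_q\cap C$. We obtain an admissible preorder $\le'$ on $C$ with $p\not\le' q$. Define

$$v\le'' w\iff v\le w,\ \text{ and }v\le' w\text{ in case }v,w\in C.$$

This is a total preorder that contains $\preccurlyeq$ and is properly contained in $\le$. The set $Z$ is still a lower set.

To check (1), let $x_n\to x$ be nonstationary and $\le''$-decreasing, and fix $n$. We know that $x\le x_n$, which gives $x\le''x_n$ unless both points lie in $C$. In that case $x\le x_j\le x_n$ for $j\ge n$, so the whole tail lies in $C$. Admissibility of $\le'$ then gives $x\le'x_n$. Thus $\le''$ is admissible, contradicting minimality.

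Hence $\le$ is a linear extension. A strictly $\le$-decreasing sequence is not stationary, so (1) gives $\omega$-transitivity. Finally, suppose that $\preccurlyeq$ is decreasingly closed. A limit $x$ of a stationary $\le$-decreasing sequence satisfies $x\preccurlyeq x_n$ for large $n$, hence $x\le x_n$ for all $n$. Together with (1), this proves the last assertion. □

The theorem fails for nonseparable metric spaces, even locally compact ones.

**Example 3.3** Give $B=\{0,1\}^{\mathbb N}$ the discrete topology, let $J=\{1,2,\dots,\infty\}$ be a convergent sequence, and put $X=B\times J$. Order the finite binary words by $t\preccurlyeq s$ if $t$ extends $s$. Let

$$f(b,n)=(b_1,\dots,b_{n-1},1-b_n),$$

and let $f(b,\infty)$ be the empty word. For fixed $b$, the words $f(b,n)$ with $n<\infty$ are pairwise incomparable. So every convergent $\preccurlyeq_f$-decreasing sequence is eventually constant, and $\preccurlyeq_f$ is decreasingly closed.

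A total strict extension of $\preccurlyeq_f$ induces a total strict extension $\le$ of the order on words. Choose $b_1,b_2,\dots$ successively so that $(b_1,\dots,b_n)\le(b_1,\dots,b_{n-1},1-b_n)$. Then

$$f(b,n+1)<(b_1,\dots,b_n)\le f(b,n)<f(b,\infty).$$

Hence the extension is not $\omega$-transitive, and the compact set $\{b\}\times J$ has no least element.

## 4 Characterizing the efficiency

In this section $E$ is Polish, and no measurability of $\preccurlyeq$ is assumed. Let $P(E)$ be the Polish space of *lotteries*, that is, Borel probability measures with the topology of weak convergence. We refer to [4] for standard facts about it.

Write $\mu\preccurlyeq^{st}\nu$ if some probability on $E\times E$ with marginals $\mu$ and $\nu$ is concentrated on a Borel subset of $\{(x,y):x\preccurlyeq y\}$. For closed orders this is the usual stochastic dominance [12].

Analytic sets are universally measurable, so "Borel" may be replaced by "analytic" in this definition. Hence $\mu\preccurlyeq^{st}\nu$ whenever $\mu,\nu$ are the laws of Borel maps $\xi,\eta$ on a Polish probability space with $\xi\preccurlyeq\eta$ on a Borel set of probability one. Gluing couplings now shows that $\preccurlyeq^{st}$ is a preorder. It is preserved by countable convex combinations. For countably supported lotteries,

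$$\mu\preccurlyeq^{st}\nu\quad\Longrightarrow\quad\mu(L_a)\ge\nu(L_a)\quad\forall a\in E. \tag{2}$$

**Theorem 4.1** *For a preorder on a Polish space $E$, the following assertions are equivalent:*

(a) *every nonempty compact subset of $P(E)$ has a $\preccurlyeq^{st}$-efficient point;*

(b) *every nonempty compact convex set of countably supported lotteries has a $\preccurlyeq^{st}$-efficient point;*

(c) *$\preccurlyeq$ has a decreasingly closed strict extension;*

(d) *there is a strictly increasing, decreasingly lower bounded map from $E$ into a linearly ordered set.*

We first show that (c) passes to lotteries. The limiting argument is the usual one for Young measures.

**Lemma 4.2** *If $\sqsubseteq$ is a decreasingly closed strict extension of $\preccurlyeq$, then $\sqsubseteq^{st}$ is a decreasingly closed strict extension of $\preccurlyeq^{st}$.*

*Proof* Let $\mu_n\to\mu$ with $\mu_{n+1}\sqsubseteq^{st}\mu_n$. Gluing the couplings gives a probability $Q$ on $\Omega=E^{\mathbb N}$ whose coordinates $\xi_n$ have laws $\mu_n$ and are $\sqsubseteq$-decreasing on a Borel set of probability one. Let $\lambda_n$ be the law of $(\omega,\xi_n(\omega))$ on $\Omega\times E$. The marginals are tight, so a subsequence $(\lambda_{n_j})$ converges to some $\lambda$ with marginals $Q$ and $\mu$.

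Fix $m$ and a member $V$ of a countable base of $E$. Put $B=\{\omega:\xi_n(\omega)\notin V\ \forall n\ge m\}$. For every open $O\supseteq B$,

$$\lambda(B\times V)\le\liminf_j\lambda_{n_j}(O\times V)\le Q(O\setminus B).$$

By outer regularity, $\lambda(B\times V)=0$. Therefore, for $\lambda$-almost every $(\omega,x)$, the point $x$ is a cluster point of $(\xi_n(\omega))$, and so $x\sqsubseteq\xi_1(\omega)$ by Lemma 2.3(a). Thus $\mu\sqsubseteq^{st}\mu_1$. The same argument applies to every tail, so $\sqsubseteq^{st}$ is decreasingly closed.

Clearly $\sqsubseteq^{st}$ contains $\preccurlyeq^{st}$. Suppose that $\nu\preccurlyeq^{st}\mu$ and $\mu\sqsubseteq^{st}\nu$. We must show that $\mu\preccurlyeq^{st}\nu$. Disintegrate the two couplings and use the resulting kernels alternately. This gives a Markov chain $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ in which each $\xi_n$ has law $\mu$, each $\eta_n$ has law $\nu$, and almost surely

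$$\xi_{n+1}\sqsubseteq\eta_n\preccurlyeq\xi_n\quad\forall n.$$

The law of the process $(\xi_n)$ is shift invariant. By the Poincaré recurrence theorem, applied to each set of a countable base, $\xi_1$ is almost surely a cluster point of $(\xi_n)$. Hence $\xi_1\sqsubseteq\xi_2\sqsubseteq\eta_1$ almost surely. Since $\eta_1\preccurlyeq\xi_1$ and the extension is strict, $\xi_1\preccurlyeq\eta_1$ almost surely. □

*Proof of Theorem 4.1* (c) $\Rightarrow$ (d): Apply Theorem 3.2 to the extension and take the quotient map.

(d) $\Rightarrow$ (c): Take the preorder induced by the map.

(c) $\Rightarrow$ (a): By Lemma 4.2 and Theorem 3.2, $\preccurlyeq^{st}$ has a total $\omega$-transitive strict extension. By Lemma 2.3(b), each nonempty compact set has a least element for it, and such an element is efficient.

(a) $\Rightarrow$ (b): This is a special case.

(b) $\Rightarrow$ (c): Fix a compatible metric $d$ on $E$. The dual bounded Lipschitz norm metrizes $P(E)$, and satisfies $\|\mu-\nu\|\le2$ and $\|\delta_x-\delta_y\|\le d(x,y)$.

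Let $S\subseteq\mathbb R$ be compact and well-ordered by the usual order, with at least two points. For $s<\max S$, let $s^+$ be the next point of $S$. A *path* is a continuous map $\gamma$ from such a set $S$ into the finitely supported lotteries, with $\gamma(s^+)\preccurlyeq^{st}\gamma(s)$ for all $s<\max S$. It goes from $\gamma(\min S)$ to $\gamma(\max S)$. Paths can be rescaled and concatenated. Therefore

$$x\sqsubseteq y\iff\text{there is a path from }\delta_y\text{ to }\delta_x$$

defines a preorder containing $\preccurlyeq$.

Given a path $\gamma$ from $\delta_y$ to $\delta_x$ and $N\geq1$, we can move the mass in $N$ equal parts, by concatenating the paths

$$s\mapsto\frac1N\big(k\delta_x+\gamma(s)+(N-1-k)\delta_y\big),\qquad k=0,\dots,N-1.$$

The result goes from $\delta_y$ to $\delta_x$ and stays within $d(x,y)+2/N$ of $\delta_x$.

Now let $x_n\to x$ with $x_{n+1}\sqsubseteq x_n$. Take such a path from $\delta_{x_n}$ to $\delta_{x_{n+1}}$ with $N=n$, its parameter running from $1-\frac1n$ to $1-\frac1{n+1}$. Join these paths, and assign the value $\delta_x$ to the parameter $1$. The parameter set is compact and well-ordered, and the estimate above gives continuity at $1$. So $x\sqsubseteq x_1$, and likewise $x\sqsubseteq x_n$ for all $n$. Thus $\sqsubseteq$ is decreasingly closed.

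Suppose that the extension is not strict. Then there are $a\prec b$ and a path $\gamma$ from $\delta_a$ to $\delta_b$, which we parametrize with $\min S=0$ and $\max S=1$. Put

$$\Gamma(s)=\tfrac12\gamma(s)+\tfrac12\big(s\delta_a+(1-s)\delta_b\big),\qquad s\in S.$$

Since $a\preccurlyeq b$ and $b\notin L_a$, it follows with (2) that, for $s<1$,

$$\Gamma(s^+)\preccurlyeq^{st}\Gamma(s)\quad\text{and}\quad\Gamma(s^+)(L_a)>\Gamma(s)(L_a). \tag{3}$$

Because $\Gamma(1)=\Gamma(0)$, (3) also holds at $s=1$ if we set $1^+=0^+$.

The set $S$ is countable, so

$$M=\Big\{\sum_{s\in S}\lambda_s\Gamma(s):\lambda\in P(S)\Big\}$$

consists of countably supported lotteries. It is compact and convex, being a continuous affine image of $P(S)$. By (2) and (3), each $\sum\lambda_s\Gamma(s)$ is strictly dominated by $\sum\lambda_s\Gamma(s^+)\in M$. This contradicts (b). □

The theorem covers two classical situations. In the first, (4) is condition (1) of [7], the topological form of Luc's correctness. The second is the setting of [21], restricted to Polish spaces.

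**Proposition 4.3** *The assertions of Theorem 4.1 hold in each of the following cases.*

(a) *$E$ is Polish, $\preccurlyeq$ is antisymmetric, and*
$$y\in\operatorname{cl}L_x,\quad z\prec y\quad\Longrightarrow\quad z\preccurlyeq x. \tag{4}$$

(b) *$E$ is a Polish topological vector space ordered by a convex cone $K\ni 0$, and every nonempty compact subset of $E$ has an efficient point.*

*Proof* (a) Write $yRx$ for $y\in\operatorname{cl}L_x$. If $yRx$, then $L_y\subseteq L_x\cup\{y\}\subseteq\operatorname{cl}L_x$. So $R$ is a preorder with closed lower sections. Let $y\sqsubseteq x$ mean that $yRx$, and that $y\preccurlyeq x$ in case also $xRy$. This is a strict extension of $\preccurlyeq$.

Let $x_n\to x$ be $\sqsubseteq$-decreasing. Then $xRx_n$ for all $n$, and we are done unless $x_kRx$ for some $k$. In that case a tail of the sequence lies in one $R$-class and is $\preccurlyeq$-decreasing. No $R$-class contains points $z\prec y\prec w$, since $wRz$ and (4) would give $y\preccurlyeq z$. So the sequence is eventually equal to $x$.

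(b) Let $K^*$ be the convex cone of sums of convergent series with terms in $K$. Suppose that $t=\sum_nt_n$ and $t_n=\sum_jk_{nj}$, with $k_{nj}\in K$. If $N(m)$ increases fast enough, the sums $\sum_{n\le m}\sum_{j\le N(m)}k_{nj}$ converge to $t$. Their successive differences lie in $K$, so $t\in K^*$. Hence the preorder given by $K^*$ is decreasingly closed.

If it were not a strict extension, there would be $k\in K\setminus(-K)$ with $-k=\sum_jk_j$, $k_j\in K$. The points $-\sum_{j=1}^n(k_j+2^{-j}k)$, $n\ge0$, would form a strictly decreasing sequence that starts at $0$ and converges to $0$. Its range would be compact and have no efficient point. □

So, for cones in Polish vector spaces, existence on all compact sets survives randomization. Without linear structure it need not.

**Example 4.4** For $k,n\ge1$ put

$$a_1=0,\quad a_{k+1}=\tfrac1{k+1},\quad c_k=k,\quad b_{kn}=k+\tfrac1{n+1},\quad d_{kn}=\big(k+1+\tfrac1{n+1}\big)^{-1}.$$

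These points form a closed set $E\subseteq\mathbb R$. Order it as the disjoint union of the chains

$$a_k\succ b_{k1}\succ b_{k2}\succ\cdots\qquad\text{and}\qquad c_k\succ d_{k1}\succ d_{k2}\succ\cdots .$$

A nonempty compact set without efficient points would contain the limit of each chain that it meets. It would then contain $c_k$ for all large $k$, which is impossible. So every nonempty compact set has an efficient point.

However, a decreasingly closed strict extension would satisfy $a_{k+1}\sqsubset c_k\sqsubset a_k$ for all $k$. This is incompatible with $a_k\to a_1$. By Theorem 4.1, some nonempty compact convex set of lotteries has no efficient point.

## 5 Characterizing the domination property

**Theorem 5.1** *For a preorder on a second countable space $E$, the following assertions are equivalent:*

(a) *every compact subset of $E$ has the domination property;*

(b) *$\preccurlyeq$ is $\omega$-transitive;*

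(c) *$\preccurlyeq$ is an intersection of linear extensions, each having a least element in every nonempty compact set;*

(d) *there is a family $\Phi$ of strictly increasing maps from $E$ into linearly ordered sets, each attaining its minimum on every nonempty compact set, such that*
$$\operatorname{Min}A=\bigcup_{\varphi\in\Phi}\operatorname*{argmin}_A\varphi\qquad\text{for every nonempty }A\subseteq E .$$

*Proof* Assume (b). For $y\in E$, let $\le_y$ be the extension given by Theorem 3.2 with $Z=L_y$, and let $\varphi_y$ be its quotient map. Then

$$\varphi_y(x)\le\varphi_y(y)\iff x\preccurlyeq y. \tag{5}$$

By Lemma 2.3(b), $\varphi_y$ attains its minimum on nonempty compact sets. This proves (c).

Minimizers of $\varphi_y$ are efficient. Conversely, each $y\in\operatorname{Min}A$ minimizes $\varphi_y$ on $A$ by (5). This proves (d). If $A$ is compact and $y\in A$, a minimizer of $\varphi_y$ on $A$ is efficient and lies in $L_y$. This proves (a).

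Now assume that (b) fails. Then there is a strictly decreasing sequence $x_n\to x$ with $x\not\preccurlyeq x_1$. The set $A=\{x_n:n\ge1\}\cup\{x\}$ is compact and has no efficient point below $x_1$, so (a) fails.

Under (c) or (d) there would be a strictly increasing $\varphi$ into a linearly ordered set, attaining its minimum on $A$, with $\varphi(x_1)\le\varphi(x)$. For (d), use the fact that $x_1\in\operatorname{Min}\{x_1,x\}$. This is impossible, because $(\varphi(x_n))$ is strictly decreasing. □

For metric spaces the equivalence of (a) and (b) is known [16]. The new assertions are (c) and (d).

**Corollary 5.2** *Let $E$ be Polish and $\preccurlyeq$ antisymmetric. All compact subsets of $E$ have the domination property if and only if all compact subsets of $P(E)$ have it.*

*Proof* If the property holds in $E$, then $\preccurlyeq$ is $\omega$-transitive, hence decreasingly closed. So is $\preccurlyeq^{st}$, by Lemma 4.2, and Theorem 5.1 applies to $P(E)$. For the converse, embed $E$ by $x\mapsto\delta_x$. □

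## 6 Optimization problems

Given $f:X\to E$, consider the problem

$$(P)\qquad\operatorname{Min}f(x)\ \text{ subject to }x\in X.$$

Its solutions are the points $x$ with $f(x)\in\operatorname{Min}f(X)$. A *scalarization of $(P)$ at $y\in f(X)$* is a strictly increasing map $\varphi$ from $f(X)$ into a linearly ordered set such that $\varphi\circ f$ is decreasingly lower bounded and

$$\{z\in f(X):\varphi(z)\le\varphi(y)\}=L_y\cap f(X).$$

**Theorem 6.1** *Let $X$ be second countable and $f$ decreasingly lower bounded. Then $(P)$ has a scalarization $\varphi_y$ at every $y\in f(X)$. For any such family, the solutions of $(P)$ are exactly the points minimizing some $\varphi_y\circ f$. If $X$ is compact, every $\varphi_y\circ f$ attains its minimum.*

*Proof* Apply Theorem 3.2 to $\preccurlyeq_f$ and $Z=f^{-1}(L_y)$. The quotient map factors through $f$, which defines $\varphi_y$. The other assertions follow as in Theorem 5.1. □

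To obtain real values we replace the well-ordering of Lemma 3.1 by a coding with integers. We use the fact that every Borel subset of a Polish space is a continuous image of a closed subset of the Baire space $\mathcal N=\{0,1,2,\dots\}^{\mathbb N}$ [14].

**Lemma 6.2** *Let $X$ be a Borel subset of a Polish space, with a decreasingly closed Borel preorder $\preccurlyeq$. Let $Z,Z_1,Z_2,\dots$ be Borel lower sets. Then there is an increasing function $u:X\to[0,1]$, lower semicontinuous from above, such that $Z=\{u<1\}$ and any two points of $Z$ with the same value belong to the same sets $Z_m$.*

*Proof* Assume $Z\neq\emptyset$. Let $(V_m)_{m\ge1}$ list a base of $X$, each member appearing infinitely often, and put

$$k_m(y)=2\cdot\mathbf 1_{X\setminus Z_m}(y)+\mathbf 1_{X\setminus V_m}(y).$$

Let $D_m$ be the Borel set of decreasing tuples $(y_1,\dots,y_m)\in Z^m$, and split it into four parts according to $k_m(y_m)$. Parametrizing the parts separately gives a closed set $W_m\subseteq\mathcal N$ and a continuous surjection $\pi_m:W_m\to D_m$ such that the initial entry $v(0)$ equals $k_m(y_m)$ whenever $\pi_m(v)=(y_1,\dots,y_m)$.

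Let $W$ be the closed set of all $w=(w_m)\in\prod_mW_m$ such that $\pi_{m+1}(w_{m+1})$ extends $\pi_m(w_m)$ for each $m$. Every $w\in W$ codes a decreasing sequence $(y_m(w))$ in $Z$.

List the integers $w_m(i)$, $m\ge1$, $i\ge0$, by increasing $m+i$ and then by increasing $m$. Only entries of $w_1,\dots,w_{m-1}$ precede $w_m(0)$. This identifies $W$ with a closed subset of $\mathcal N$, which we order lexicographically. The set

$$R=\{(x,w)\in X\times W:\ w_m(0)\text{ is even whenever }x\in V_m\}$$

is closed in $X\times W$. If $(x,w)\in R$, then $x$ is a cluster point of $(y_m(w))$. So $x\preccurlyeq y_m(w)$ for all $m$, and $x\in Z$. Conversely, each $x\in Z$ is related to any code of $(x,x,\dots)$. For $x\in Z$, let $p(x)$ be the least $w$ with $(x,w)\in R$.

We need the following observation.

$(*)$ *Let $z$ be a lower bound of $(y_j(w))$. Suppose that $k_m(z)<w_m(0)$, and that $w_j(0)$ is even whenever $j<m$ and $z\in V_j$. Then $p(z)<w$.*

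Indeed, complete $w_1,\dots,w_{m-1}$ to a code $w'$ of $(y_1(w),\dots,y_{m-1}(w),z,z,\dots)$. Then $(z,w')\in R$ and $w'<w$.

Let $z\preccurlyeq x\in Z$ and $w=p(x)$. If $(z,w)\in R$, then $p(z)\le w$. Otherwise take the least $m$ with $z\in V_m$ and $y_m(w)\notin V_m$. Since $Z_m$ is a lower set, $k_m(z)<w_m(0)$, and $(*)$ applies. Hence $p$ is increasing.

Next, for $w=p(x)$ we have $x\in Z_m$ if and only if $w_m(0)\le1$. For if $y_m(w)\in Z_m$, then $x\in Z_m$. And if $x\in Z_m$ but $y_m(w)\notin Z_m$, then $(*)$ with $z=x$ gives $p(x)<p(x)$. So $p(x)$ determines which sets $Z_m$ contain $x$.

Finally, let $x_n\to x$ with $x_n\in Z$ and $(p(x_n))$ nonincreasing. Then $p(x_n)$ stabilizes to some $w\in W$ with $w\le p(x_n)$ for all $n$. As $R$ is closed, $(x,w)\in R$. Thus $x\in Z$ and $p(x)\le p(x_n)$ for all $n$.

The map $\theta:\mathcal N\to[0,1)$ sending $(n_1,n_2,\dots)$ to the number with binary expansion $0.1^{n_1}0\,1^{n_2}0\cdots$ is strictly increasing. Put $u=\theta\circ p$ on $Z$ and $u=1$ elsewhere. □

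We also use a dichotomy of Kanovei [13, Theorem 3]. For $a,b\in\{0,1\}^{\mathbb N}$, write $a\le_0b$ if $a=b$, or if $a$ and $b$ differ in finitely many places and $a$ is smaller at the last of them. *For every Borel preorder $\sqsubseteq$ on $\mathcal N$, one of the following holds.*

(I) *There are a countable ordinal $\alpha$ and an increasing Borel map $h$ from $\mathcal N$ into the lexicographically ordered set $\{0,1\}^\alpha$ such that $h(v)=h(w)$ only for equivalent $v,w$.*

(II) *There is a continuous increasing injection $G:(\{0,1\}^{\mathbb N},\le_0)\to(\mathcal N,\sqsubseteq)$ such that $G(a)$ and $G(b)$ are incomparable whenever $a$ and $b$ differ in infinitely many places.*

**Theorem 6.3** *Let $X$ be a nonempty Polish space and $f:X\to E$ decreasingly lower bounded. Suppose that $\preccurlyeq_f$ is a Borel subset of $X\times X$.*

(a) *For $z,y\in f(X)$, we have $z\preccurlyeq y$ if and only if $\varphi(z)\le\varphi(y)$ for every increasing $\varphi:f(X)\to\mathbb R$ such that $\varphi\circ f$ is lower semicontinuous from above.*

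(b) *If there is a strictly increasing $\psi:f(X)\to\mathbb R$ with $\psi\circ f$ Borel, then $(P)$ has a real-valued scalarization at every $y\in f(X)$.*

(c) *There is a countable ordinal $\alpha$ such that $(P)$ has, at every $y\in f(X)$, a scalarization with values in the lexicographically ordered cube $[0,1]^\alpha$.*

*Proof* We work on $(X,\preccurlyeq_f)$, since increasing maps from it into linearly ordered sets factor through $f$. Fix $y\in f(X)$ and put $Z^y=f^{-1}(L_y)$.

(a) Lemma 6.2 with $Z=Z^y$ gives a function $u^y$ that is smaller than $1$ exactly on $Z^y$. It separates $y$ from every $z\not\preccurlyeq y$.

(b) Let $(Z_m)$ list the sets $\{\psi\circ f<q\}$, $q\in\mathbb Q$. Lemma 6.2 with $Z=X$ gives a strictly increasing function $u_0$. With $Z=Z^y$ it gives a function $u_1$ that is strictly increasing on $Z^y$. Let $u=u_1$ on $Z^y$ and $u=1+u_0$ elsewhere. Then $u$ is strictly increasing and has the required sublevel set.

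Let $x_n\to x$ with $(u(x_n))$ nonincreasing. If some $x_n$ lies in $Z^y$, so do all later terms, and for them $u_1(x)\le u_1(x_n)<1$. Hence $x\in Z^y$ and $u(x)\le u(x_n)$. Otherwise $u(x)\le1+u_0(x)\le u(x_n)$.

(c) Pull $\preccurlyeq_f$ back along a continuous surjection $g:\mathcal N\to X$. The result is a decreasingly closed Borel preorder $\sqsubseteq$. The points $a^n=0^n111\cdots$ are $\le_0$-decreasing and converge to $000\cdots$. So (II) would give $G(000\cdots)\sqsubseteq G(111\cdots)$, although these points are incomparable. Hence (I) holds.

The map in (I) is constant on the fibers of $g$. It induces a strictly increasing map $h=(h_\beta)_{\beta<\alpha}$ on $X$. The sets $\{h_\beta=0\}$ and $\{h_\beta=1\}$ are analytic and complementary, so they are Borel.

For $\beta<\alpha$, let $X_\beta\subseteq X\times\{0,1\}^\beta$ be the graph of $h|\beta=(h_\gamma)_{\gamma<\beta}$. Order it by $(x,t)\preccurlyeq(x',t')$ if $t=t'$ and $x\preccurlyeq_fx'$. This is a decreasingly closed Borel preorder, and $\{(x,t)\in X_\beta:h_\beta(x)=0\}$ is a lower set. Lemma 6.2 therefore gives $u_\beta:X\to[0,1]$ such that

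- $u_\beta(x)<1$ if and only if $h_\beta(x)=0$;
- the restriction of $u_\beta$ to each fiber of $h|\beta$ is increasing and lower semicontinuous from above.

Put $U=(u_\beta)_{\beta<\alpha}$. Points whose $U$-values agree before $\beta$ lie in one fiber of $h|\beta$. Considering the first difference shows that $U$ is increasing. It is strictly increasing because it determines $h$.

Let $x_n\to x$ with $(U(x_n))$ nonincreasing, and suppose that $U(x_k)<U(x)$ for some $k$. Choose such a $k$ for which the first coordinate $\beta$ of difference is least. Then, for all $n\ge k$, $U(x_n)$ agrees with $U(x)$ before $\beta$. So $x$ and these $x_n$ lie in one fiber of $h|\beta$, and $(u_\beta(x_n))_{n\ge k}$ is nonincreasing. This gives $u_\beta(x)\le u_\beta(x_k)$, a contradiction. Thus $U$ is decreasingly lower bounded.

The same argument applies to $(u^y,U)$, which is the required scalarization, of length $1+\alpha$. □

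**Example 6.4** None of the following strengthenings is possible.

(i) *Ordinary lower semicontinuity in* (b). Let $X=[0,1]\cup\{2\}$, and let $f(x)=x$ on $[0,1)$, $f(1)=2$ and $f(2)=1$. Then $f$ is lower semicontinuous from above. For every strictly increasing $\varphi$,
$$\lim_{x\uparrow1}\varphi(f(x))\le\varphi(1)<\varphi(2)=\varphi(f(1)).$$

(ii) *One real function in* (c). The lexicographic order on $[0,1]^2$ is Borel and decreasingly closed. As is well known, it admits no strictly increasing real function.

(iii) *Removal of the Borel hypothesis in* (c). A well-ordering of $[0,1]$ is decreasingly closed, but no countable lexicographic power of $[0,1]$ contains an uncountable well-ordered subset.

## 7 Application to set-valued optimization: the set criterion case

For nonempty $A,B\subseteq E$, write $A\preccurlyeq^lB$ if for each $b\in B$ there is $a\in A$ with $a\preccurlyeq b$. Given a set-valued map $F$ on $X$ with nonempty values, a point $x_0$ is an *$l$-solution* of

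$$(SP)\qquad\operatorname{Min}F(x)\ \text{ subject to }x\in X$$

if $F(x_0)$ is $\preccurlyeq^l$-efficient in $\{F(x):x\in X\}$. Let $\mathcal K(E)$ be the family of nonempty compact subsets of $E$.

**Theorem 7.1** *Let $E$ be separable and metrizable.*

(a) *If $\preccurlyeq$ is decreasingly closed, there is a family $\Phi$ of strictly $\preccurlyeq^l$-increasing maps from $\mathcal K(E)$ into linearly ordered sets with the following property. For every nonempty compact space $X$ and every upper semicontinuous $F:X\to\mathcal K(E)$, each $\varphi\circ F$ attains its minimum, and the $l$-solutions are exactly the points minimizing some $\varphi\circ F$.*

(b) *If $\preccurlyeq$ is antisymmetric, all such problems have an $l$-solution if and only if all compact subsets of $E$ have the domination property.*

*Proof* (a) Give $\mathcal K(E)$ the topology generated by the sets $\{A:A\subseteq O\}$, with $O$ open. It is second countable, since finite unions of basic sets suffice for $O$. Upper semicontinuity of $F$ is continuity for this topology, so $\{F(x):x\in X\}$ is compact. By Theorem 5.1, it is enough to show that $\preccurlyeq^l$ is decreasingly closed.

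Let $A_n\to A$ with $A_{n+1}\preccurlyeq^lA_n$, and let $a_1\in A_1$. Choose successively $a_{n+1}\in A_{n+1}$ with $a_{n+1}\preccurlyeq a_n$. The distance from $a_n$ to $A$ tends to zero, so $(a_n)$ has a cluster point $a\in A$. By Lemma 2.3(a), $a\preccurlyeq a_1$. Thus $A\preccurlyeq^lA_1$, and likewise $A\preccurlyeq^lA_n$ for every $n$.

(b) Sufficiency follows from (a) and Theorem 5.1. If the domination property fails, there is a strictly decreasing sequence $x_n\to x$ with $x\not\preccurlyeq x_n$ for all $n$. On $\{1,2,\dots,\infty\}$ put $F(n)=\{x_n,x\}$ and $F(\infty)=\{x\}$. This map is upper semicontinuous, and $F(n+1)\prec^lF(n)\prec^lF(\infty)$. So there is no $l$-solution. □

By Example 2.2, part (a) applies to every convex cone in $\mathbb R^d$, closed or not. In comparison, [7, Theorem 6.4] allows noncompact values but requires a closed cone. For closed cones we obtain real-valued scalarizations, without assuming that the cone has interior points or that the values are bounded.

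**Corollary 7.2** *Let $Y$ be a separable metrizable topological vector space ordered by a closed convex cone $K$, and let $X$ be a nonempty compact metric space. Let $F$ map $X$ into the nonempty subsets of $Y$. Suppose that each $F(x)+K$ is closed, that $\{x:F(x)\cap O\ne\emptyset\}$ is Borel for every open $O$, and that $F$ is decreasingly lower bounded for $\preccurlyeq^l$.*

*Then $(SP)$ has a real-valued scalarization at every value of $F$. All the resulting scalar problems are solvable, and their solutions together are exactly the $l$-solutions.*

*Proof* Let $(O_m)$ be a base of $Y$. The sets

$$B_m=\{x:(F(x)+K)\cap O_m\ne\emptyset\}=\{x:F(x)\cap(O_m-K)\neq\emptyset\}$$

are Borel. By closedness, $F(x)\preccurlyeq^lF(x')$ if and only if every $B_m$ containing $x'$ contains $x$. Hence $\preccurlyeq_F$ is Borel, and $x\mapsto\sum_m2^{-m}\mathbf 1_{X\setminus B_m}(x)$ is a strictly increasing Borel function. Apply Theorems 6.3(b) and 6.1. □

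By [7, Proposition 6.5], the last hypothesis of the corollary holds for Kuroiwa's $l$-type demi-lower semicontinuous maps [17]. Taking singleton values, the corollary also covers every decreasingly lower bounded Borel map $f:X\to Y$.

## References

1. Andrikopoulos, A.: Characterization of the existence of semicontinuous Richter–Peleg multi-utility representations. arXiv:2003.10216 (2020)
2. Chen, Y., Cho, Y.J., Yang, L.: Note on the results with lower semi-continuity. Bull. Korean Math. Soc. **39**, 535–541 (2002)
3. Corley, H.W.: An existence result for maximizations with respect to cones. J. Optim. Theory Appl. **31**, 277–281 (1980)
4. Dudley, R.M.: Real Analysis and Probability. Cambridge University Press, Cambridge (2002)
5. Dushnik, B., Miller, E.W.: Partially ordered sets. Amer. J. Math. **63**, 600–610 (1941)
6. Evren, Ö., Ok, E.A.: On the multi-utility representation of preference relations. J. Math. Econom. **47**, 554–563 (2011)
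7. Flores-Bazán, F., Hernández, E., Novo, V.: Characterizing efficiency without linear structure: a unified approach. J. Glob. Optim. **41**, 43–60 (2008)
8. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
9. Hartley, R.: On cone-efficiency, cone-convexity and cone-compactness. SIAM J. Appl. Math. **34**, 211–222 (1978)
10. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)
11. Jaffray, J.-Y.: Semicontinuous extension of a partial order. J. Math. Econom. **2**, 395–406 (1975)
12. Kamae, T., Krengel, U., O'Brien, G.L.: Stochastic inequalities on partially ordered spaces. Ann. Probab. **5**, 899–912 (1977)
13. Kanovei, V.: When a partial Borel order is linearizable. Fund. Math. **155**, 301–309 (1998)
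14. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
15. Kukushkin, N.S.: Potential games: a purely ordinal approach. Econom. Lett. **64**, 279–283 (1999)
16. Kukushkin, N.S.: Maximizing an interval order on compact subsets of its domain. Math. Social Sci. **56**, 195–206 (2008)
17. Kuroiwa, D.: Existence theorems of set optimization with set-valued maps. J. Inf. Optim. Sci. **24**, 73–84 (2003)
18. Luc, D.T.: An existence theorem in vector optimization. Math. Oper. Res. **14**, 693–699 (1989)
19. Rader, T.: The existence of a utility function to represent preferences. Rev. Econom. Stud. **30**, 229–232 (1963)
20. Smith, T.E.: On the existence of most-preferred alternatives. Internat. Econom. Rev. **15**, 184–194 (1974)
21. Sterna-Karwat, A.: On existence of cone-maximal points in real topological linear spaces. Israel J. Math. **54**, 33–41 (1986)
22. Szpilrajn, E.: Sur l'extension de l'ordre partiel. Fund. Math. **16**, 386–389 (1930)
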